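# Constant-Sample Proofs for Verifying Agnostic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much data can an untrusted prover save in agnostic learning? Goldwasser, Rothblum, Shafer and Yehudayoff introduced PAC verification and exhibited a quadratic saving. Mutreja and Shafer then proved that for binary classification the saving is never more than quadratic.

We show that this barrier disappears in hierarchical classification, where a label is a path in a tree and the loss is the normalized tree distance. For every $\varepsilon>0$ we give explicit classes, with labels of $\mathrm{poly}(d)$ bits, for which learning requires $\Omega(d)$ samples, while $\varepsilon$-optimality can be verified from $\tilde O(\varepsilon^{-4})$ samples, independently of $d$. The protocol is proper, works for every distribution, and consists of one message. The prover uses $\tilde O(d/\varepsilon^2)$ random samples, and both parties run in time polynomial in $d$.

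We also determine how large such a gap can be. For hierarchies of depth at least $1/\varepsilon$ with $n$-bit labels, the largest sample complexity of learning a class that has a constant-sample, possibly improper, verifier is $n^{\Theta(\varepsilon)}$.

## 1 Introduction

A client who buys a trained model can measure its loss with a few samples. It is much harder for the client to tell whether a better model was available. Goldwasser, Rothblum, Shafer, and Yehudayoff (2020), henceforth GRSY, formalized this task as *PAC verification*. Their first question, posed in analogy with P vs. NP, was whether checking a hypothesis can be much cheaper than finding one.

For binary labels the answer is limited. GRSY gave classes of VC dimension $d$ that can be verified with $\tilde O(\sqrt d)$ samples, up to a factor of 2 in the loss. Mutreja and Shafer (2023) removed that factor, and proved that $\Omega(\sqrt d)$ samples are necessary for every class. So the client's data must grow with the model. Larger gaps were known under additional assumptions, such as a promise that the optimal loss is zero, or a prover that can query a deterministic target.

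**Question 1 (Constant-sample verification).** *Is there an agnostic learning problem that requires polynomially many samples to solve, and yet can be verified efficiently from a constant number of samples, under every distribution, when both parties have only random samples?*

**Question 2 (The largest gap).** *If a constant number of samples suffices for verification, how hard can learning be?*

We answer both questions for hierarchical classification.

### 1.1 Our Setting

Let $\mathcal X$ be a finite set of inputs. A label consists of $\ell$ *fields*, so that $\mathcal Y=\Sigma_1\times\dots\times\Sigma_\ell$ for finite alphabets of size at least 2. We call $\ell$ the *depth* and $n=\lceil\log_2|\mathcal Y|\rceil$ the *label length*. The *$r$-prefix* $y_{\le r}$ consists of the first $r$ fields of $y$. Let $\mathrm{lcp}(y,y')\in\{0,\dots,\ell\}$ be the number of fields in the longest common prefix. The loss of $g:\mathcal X\to\mathcal Y$ is

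$$L_{\mathcal D}(g)=\mathbb E_{(x,y)\sim\mathcal D}\big[1-\mathrm{lcp}(g(x),y)/\ell\big].$$

This is the normalized distance between leaves of a taxonomy. Taking $\ell=1$ and $\Sigma_1=\{0,1\}$ recovers binary classification. A predictor is *$\varepsilon$-good* for a class $\mathcal H$ if its loss is at most $L_{\mathcal D}(\mathcal H)+\varepsilon$, where $L_{\mathcal D}(\mathcal H)=\min_{h\in\mathcal H}L_{\mathcal D}(h)$.

### 1.2 Overview of Results

Our main result answers Question 1.

**Theorem (Informal version of Theorem 3.3).** *For every fixed $\varepsilon$ there are explicit classes with labels of $\mathrm{poly}(d)$ bits such that:*

1. *They are properly PAC verifiable under all distributions, with one message. The verifier uses $\tilde O(\varepsilon^{-4})$ samples, the prover uses $\tilde O(d/\varepsilon^2)$ samples, and both run in time $\mathrm{poly}(d)$.*
2. *Learning them requires $d/2$ samples, even improperly, in the realizable case, and with expected loss $1/4$.*

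*Proof idea.* The verifier checks that the proposed hypothesis nearly matches the best fit to its own small sample. This test is always sound. Usually it is not complete, because a rich class overfits a small sample.

Our classes do not overfit in this sense. Any two examples can be checked for consistency, and the consistency graph almost has no induced squares: every 4-cycle that is consistent to depth $r$ has a diagonal that is consistent to depth $r-1$. A container argument then turns a good fit to the sample into a good fit to the population, at a cost of a constant number of levels. We obtain such a graph by representing examples as projections on an algebra of noncommutative polynomials. Consistent examples are commuting projections. ■

The next result answers Question 2.

**Theorem (Informal version of Theorems 3.2 and 4.1).** *Fix a small $\varepsilon$. Consider classes of depth at least $1/\varepsilon$ and label length $n$ that can be verified to accuracy $\varepsilon$, possibly improperly, with a number of samples independent of $n$. All of them can be learned to expected loss $1/4$ in the realizable case with $O(n^{200\varepsilon})$ samples. Some of them require $\Omega(n^{\varepsilon/14})$ samples.*

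*Proof idea.* For the lower bound, each field holds additive shares of products of the preceding fields. For the upper bound, a verifier rules out certain Boolean cubes in the class. This lets a learner shrink a list of $e^b$ candidate labels to about $e^{b/R}$ candidates, using $O(R)$ samples and giving up an $O(\varepsilon)$ fraction of the depth. The learner can afford $\Theta(1/\varepsilon)$ such steps. ■

The classes above are designed for the separation, and their depth is chosen according to $\varepsilon$. The sample complexities are polynomial in $1/\varepsilon$, but the label lengths and running times are polynomial in $d$ only for fixed $\varepsilon$. By the second theorem, the exponent in the label length must grow as $\varepsilon$ decreases.

If the inputs are assumed to have a density, a familiar class suffices. Appendix A shows that symmetric linear maps on $\mathbb R^d$, with 0-1 loss and arbitrary labels, are then verifiable with $O(1/\varepsilon^2)$ samples, although learning them takes $d$ samples.

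### 1.3 Related Works

**PAC verification.** The lower bound of Mutreja and Shafer (2023) was mentioned above. Bun, Desai, and Ferreira Pinto (2026) give a related lower bound in terms of Rademacher complexity, as well as protocols for further binary classes. Gur et al. (2024) obtain verifiers that use $O(1/\varepsilon)$ labeled examples, when labels are deterministic, the prover can query the target, and the verifier also has unlabeled samples. For estimating the optimal loss without a prover, Kong and Valiant (2018) obtain quadratic savings over learning under distributional assumptions.

**Square-free classes.** The closest combinatorial precedent is due to Brukhim, Carmon, Dinur, Moran, and Yehudayoff (2022). They used the hyperbolic complexes of Januszkiewicz and Świątkowski (2003) to build multiclass problems that contain no Boolean square and yet are hard to learn. That work does not concern verification, and we know of no polynomial bound on its label length. Allowing a square to cost one level is what makes our constructions elementary and efficient.

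**Tools.** We use several known ideas.

- Section 2 uses the containers of Kleitman and Winston (1982). Blais and Seth (2023) applied these to the clique testing problem of Goldreich, Goldwasser, and Ron (1998). Dense graphs without induced squares are known to contain large cliques (Gyárfás, Hubenko, & Solymosi, 2002).
- Section 3 uses shared products, as in Beaver (1991), and the algebra of Magnus (1935).
- Section 4 uses subsampling as in Gollakota, Klivans, and Kothari (2023) and Bun et al. (2026), the box argument of Erdős (1964), conditioning to remove correlations (Montanari, 2008; Raghavendra & Tan, 2012), and the menus of Brukhim et al. (2022).
- The pairwise check in Appendix A is familiar from verifiable secret sharing (Ben-Or, Goldwasser, & Wigderson, 1988).

### 1.4 Preliminaries

Let $\mathcal Z=\mathcal X\times\mathcal Y$. The *score* of $g$ on $z=(x,y)$ is $s(g,z)=\mathrm{lcp}(g(x),y)$. We write $s_{\mathcal D}(g)$ for the expected score, and $s_{\mathcal D}(\mathcal H)$ for its maximum over $\mathcal H$. Thus $L_{\mathcal D}=1-s_{\mathcal D}/\ell$. A sample is identified with its empirical distribution.

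**Fact 1.1.** *Let $S\sim\mathcal D^m$ and $\varphi:\mathcal Z\to[0,\ell]$.*

1. *If $\varphi$ is fixed, each of the events $\mathbb E_S\varphi>\mathbb E_{\mathcal D}\varphi+1$ and $\mathbb E_S\varphi<\mathbb E_{\mathcal D}\varphi-1$ has probability at most $e^{-2m/\ell^2}$.*
2. *If $\varphi$ is determined by the examples in a fixed set of at most $m/\ell$ positions, then $\mathbb E_S\varphi>\mathbb E_{\mathcal D}\varphi+2$ with probability at most $e^{-2m/\ell^2}$.*

The first part is Hoeffding's inequality. For the second, condition on the specified examples, which contribute at most 1 to the average, and apply Hoeffding's inequality to the rest.

### 1.5 Definition of PAC Verification

The following is Definition 1.17 of GRSY for our loss, with no multiplicative slack and no restriction on the distribution.

**Definition 1.2.** *Let $V$ and $P$ receive independent i.i.d. samples from $\mathcal D$. After they interact, $V$ outputs a predictor or rejects. The pair $(\varepsilon,\delta)$-verifies $\mathcal H$ if, for every $\mathcal D$:*

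- ***Completeness.*** *When interacting with $P$, the verifier outputs an $\varepsilon$-good predictor with probability at least $1-\delta$.*
- ***Soundness.*** *When interacting with any unbounded prover, the verifier outputs a predictor that is not $\varepsilon$-good with probability at most $\delta$.*

*The proof system is proper if every output predictor belongs to $\mathcal H$.*

**Definition 1.3.** *The learning cost $m_L(\mathcal H)$ is the least number of samples with which some algorithm achieves expected loss at most $1/4$ for every $\mathcal D$ with $L_{\mathcal D}(\mathcal H)=0$. The algorithm may be randomized, improper and computationally unbounded.*

Every agnostic learner with $\varepsilon+\delta\le1/4$ needs at least $m_L(\mathcal H)$ samples, whatever multiplicative slack it is allowed.

### 1.6 Organization of this Paper

Section 2 gives a protocol for any class with suitable pairwise checks. Section 3 constructs two such classes that are hard to learn. Section 4 bounds the gap from above.

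## 2 Verification from Pairwise Consistency

In Sections 2 and 3 we take $\mathcal X=[d]$ with $d\ge2$, $\varepsilon\in(0,\frac12]$, $\delta\in(0,\frac13]$, and

$$\ell=\lceil14/\varepsilon\rceil .$$

The verifier's output belongs to a class $\mathcal G$, which is either $\mathcal H$ (the proper case) or $\mathcal Y^{\mathcal X}$.

**Definition 2.1.** *A consistency structure for $(\mathcal H,\mathcal G)$ consists of symmetric functions $\lambda,\nu:\mathcal Z^2\to\{0,\dots,\ell\}$ and a map $\mathrm{Glue}$ from finite sequences of examples to $\mathcal G$, with the following properties.*

**C1.** *For all $h\in\mathcal H$ and $z,z'\in\mathcal Z$, we have $\lambda(z,z')\ge\min\{s(h,z),s(h,z')\}$.*

**C2.** *If $r\ge2$ and $\lambda(z_a,w_b)\ge r$ for all $a,b\in\{1,2\}$, then $\nu(z_1,z_2)\ge r-1$ or $\nu(w_1,w_2)\ge r-1$.*

**C3.** *If $\ell\ge r_1\ge\dots\ge r_t\ge 0$ and $\nu(z_a,z_b)\ge r_b$ for all $a<b$, then $g=\mathrm{Glue}(z_1,\dots,z_t)$ satisfies $s(g,z_b)\ge r_b$ for all $b$.*

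**C4.** *Deleting an example whose input occurs earlier in the sequence does not change the value of $\mathrm{Glue}$.*

**Lemma 2.2.** *If $(\mathcal H,\mathcal G)$ has a consistency structure, then Protocol 1 $(\varepsilon,\delta)$-verifies $\mathcal H$, where the verifier and the prover use, respectively,*

$$m=O\!\left(\frac{\log(1/\varepsilon)}{\varepsilon^4}+\frac{\log(1/\delta)}{\varepsilon^2}\right),\qquad M=O\!\left(\frac{d\log(d/\varepsilon)+\log(1/\delta)}{\varepsilon^2}\right)\tag{1}$$

*samples. If $\lambda$, $\nu$, $\mathrm{Glue}$ and the members of $\mathcal G$ can be evaluated in polynomial time, and $n=\mathrm{poly}(d)$, then for fixed $\varepsilon,\delta$ both parties run in time $\mathrm{poly}(d)$.*

### 2.1 The Protocol

For $S=(z_1,\dots,z_m)$, call $(r_1,\dots,r_m)\in\{0,\dots,\ell\}^m$ *feasible* if $\min\{r_a,r_b\}\le\lambda(z_a,z_b)$ for all $a,b$. Let $U(S)$ be the largest value of $\frac1m\sum_a r_a$ over feasible vectors. By C1, the scores of each $h\in\mathcal H$ form a feasible vector, so

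$$U(S)\ge s_S(\mathcal H).\tag{2}$$

> **Protocol 1: Verification by pairwise consistency**
>
> 1. $P$ computes $g\in\mathcal G$ as in Claim 2.6, and sends it to $V$.
> 2. $V$ draws $S\sim\mathcal D^m$, evaluates $\lambda$ on all pairs, and computes $U(S)$.
> 3. $V$ outputs $g$ if $s_S(g)\ge U(S)-12$, and rejects otherwise.

### 2.2 Small Samples Are Not Overfitted

Fix a distribution $\mathcal D$. A *fingerprint* $F$ is a list of at most $\ell^2$ pairs $(z,j)\in\mathcal Z\times[\ell]$. For $r\in[\ell]$, it defines the sets

$$C_r=\{w\in\mathcal Z:\ \lambda(z,w)\ge j\text{ for all }(z,j)\in F\text{ with }j\le r\},$$

$$B_r=\big\{z\in C_r:\ \mathcal D(\{w\in C_r:\lambda(z,w)<r\})\le\ell^{-2}\big\}.$$

Let $u_F(z)$ be the largest $r\in\{0,\dots,\ell\}$ such that $z\in B_1\cap\dots\cap B_r$.

**Claim 2.3.** *For every sample $(z_a)$ and feasible vector $(r_a)$, there is a fingerprint $F$, made of examples from the sample, such that $u_F(z_a)\ge r_a$ for all $a$.*

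*Proof.* Start with $F$ empty, and process $r=1,\dots,\ell$ in order. In stage $r$, as long as there is an index $a$ with

$$r_a\ge r\quad\text{and}\quad\mathcal D(\{w\in C_r:\lambda(z_a,w)<r\})>\ell^{-2},$$

add $(z_a,r)$ to $F$. During this stage $C_r=C_\ell$, so each addition decreases $\mathcal D(C_\ell)$ by more than $\ell^{-2}$. Hence there are at most $\ell^2$ additions in total. Later stages do not change $C_r$ or $B_r$.

Suppose $r_b\ge r$. Each $(z_a,j)\in F$ with $j\le r$ has $r_a\ge j$, so feasibility gives $\lambda(z_a,z_b)\ge j$. Thus $z_b\in C_r$, and the stopping rule gives $z_b\in B_r$. ■

**Claim 2.4.** *For every fingerprint $F$ there is $g_F\in\mathcal G$, obtained by applying $\mathrm{Glue}$ to an ordering of the support of $\mathcal D$, such that $s_{\mathcal D}(g_F)\ge\mathbb E_{\mathcal D}u_F-3$.*

*Proof.* Restrict all sets to the support of $\mathcal D$. For each $r\ge2$ we find $K_r\subseteq B_r$ such that $\nu\ge r-1$ on $K_r\times K_r$ and $\mathcal D(B_r\setminus K_r)\le2\ell^{-2}$.

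If $B_r$ itself does not qualify, choose $z_1,z_2\in B_r$ with $\nu(z_1,z_2)<r-1$, and take

$$K_r=\{w\in B_r:\ \lambda(z_1,w)\ge r,\ \lambda(z_2,w)\ge r\}.$$

The first requirement follows from C2, and the second holds because $z_1,z_2\in B_r$.

The set $E=\bigcup_{r\ge2}(B_r\setminus K_r)$ has mass at most $2/\ell$. Let $v=0$ on $E$, and $v=\max\{u_F-1,0\}$ elsewhere. Then $\mathbb E_{\mathcal D}v\ge\mathbb E_{\mathcal D}u_F-3$.

If $v(w)\ge v(w')=j\ge1$, then $w,w'\in B_{j+1}\setminus E\subseteq K_{j+1}$, so $\nu(w,w')\ge j$. Order the support by decreasing $v$ and apply $\mathrm{Glue}$. By C3, the result has score at least $v(w)$ on every $w$ in the support. ■

**Claim 2.5.** *For $m$ as in (1), with probability at least $1-\delta/3$ over $S\sim\mathcal D^m$,*

$$U(S)\le s_{\mathcal D}(\mathcal G)+5 .$$

*Proof.* There are at most $(m\ell+1)^{\ell^2}$ ways to specify a fingerprint by sample positions and levels. With a suitable constant in (1), we have $m\ge\ell^3$ and $(m\ell+1)^{\ell^2}e^{-2m/\ell^2}\le\delta/3$. By Fact 1.1 and Claim 2.4, with probability at least $1-\delta/3$ all these fingerprints satisfy

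$$\mathbb E_Su_F\le\mathbb E_{\mathcal D}u_F+2\le s_{\mathcal D}(\mathcal G)+5 .$$

By Claim 2.3, one of them satisfies $U(S)\le\mathbb E_Su_F$. ■

The predictor $g_F$ depends on all of $\mathcal D$. The verifier's sample therefore shows that a good predictor exists, without identifying one.

### 2.3 The Prover

**Claim 2.6.** *From $M$ samples as in (1), the prover can compute $g\in\mathcal G$ such that $s_{\mathcal D}(g)\ge s_{\mathcal D}(\mathcal G)-6$ with probability at least $1-\delta/3$.*

*Proof.* Let $T$ be the prover's sample. We first find $g$ with $s_T(g)\ge s_T(\mathcal G)-3$.

- **Case $\mathcal G=\mathcal H$.** Use the empirical distribution of $T$ in place of $\mathcal D$. Compute $g_F$ for every fingerprint made of examples from $T$, and keep the best one. The scores of an empirically optimal hypothesis are feasible, so Claims 2.3 and 2.4 give the bound.
- **Case $\mathcal G=\mathcal Y^{\mathcal X}$.** At each input, choose the label observed there that has the best empirical score. Use a default label at unseen inputs. This is empirically optimal: replacing a prediction by the observed label sharing the longest prefix with it does not decrease its score on any label observed there.

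In both cases $g$ is determined by an ordered list of at most $d$ examples from $T$. In the first case this follows from C4. There are at most $(M+1)^d$ lists of positions. With a suitable constant in (1), we have $M\ge d\ell$ and $(M+1)^de^{-2M/\ell^2}\le\delta/6$.

Apply Fact 1.1 to all these lists, and to an optimal member of $\mathcal G$. With probability at least $1-\delta/3$,

$$s_{\mathcal D}(g)\ge s_T(g)-2\ge s_T(\mathcal G)-5\ge s_{\mathcal D}(\mathcal G)-6.\qquad■$$

*Proof of Lemma 2.2.* For every prover, the message $g$ is independent of $S$.

- **Completeness.** With probability at least $1-\delta$, the conclusions of Claims 2.5 and 2.6 hold and $s_S(g)\ge s_{\mathcal D}(g)-1$. Then $s_S(g)\ge s_{\mathcal D}(\mathcal G)-7\ge U(S)-12$. So $V$ outputs $g$, which is $(6/\ell)$-good.
- **Soundness.** By Fact 1.1, with probability at least $1-\delta$ we have $s_{\mathcal D}(g)\ge s_S(g)-1$ and $s_S(\mathcal H)\ge s_{\mathcal D}(\mathcal H)-1$. If $V$ accepts in this event, then (2) gives $s_{\mathcal D}(g)\ge s_{\mathcal D}(\mathcal H)-14$, so $g$ is $\varepsilon$-good.
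- **Double efficiency.** The verifier evaluates $\lambda$ on $m^2$ pairs and searches $(\ell+1)^m$ vectors, a number independent of $d$. The prover examines at most $(M\ell+1)^{\ell^2}$ fingerprints, each in polynomial time. ■

## 3 Separation Between Learning and PAC Verification

Both of our classes have $\Sigma_1=\{0,1\}$, and are hard to learn for the same reason.

**Claim 3.1.** *Suppose there is a random $h\in\mathcal H$ such that, for every $i$, the first field of $h(i)$ is uniform given $(h(j))_{j\ne i}$. Then $m_L(\mathcal H)\ge d/2$.*

*Proof.* Draw inputs uniformly and label them by $h$. After $t$ samples, a fresh input is unseen with probability at least $1-t/d$. In that case any prediction has a wrong first field, and hence loss 1, with probability $1/2$. The expected loss is thus at least $\frac12(1-t/d)$. ■

### 3.1 Warm-Up: The Class of Shared Products

We define the label space so that an $r$-prefix has $d^{r-1}$ bits. Identify $r$-prefixes with the elements of the finite field $\mathbb K_r$ of size $2^{d^{r-1}}$, and let $\Sigma_{r+1}=\mathbb K_r^{\,d-1}$. In an example $(i,y)$, denote the entries of the $(r+1)$-st field of $y$ by $y[r,j]$, for $j\in[d]\setminus\{i\}$.

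For $i\ne j$ and $1\le r<\ell$, the examples $(i,y)$ and $(j,v)$ *pass check $r$* if

$$y[r,j]+v[r,i]=y_{\le r}\cdot v_{\le r}\quad\text{in }\mathbb K_r.\tag{3}$$

Let $\mathcal P_{d,\ell}$ be the class of all $h$ such that $(i,h(i))$ and $(j,h(j))$ pass every check, for all $i\ne j$.

**Theorem 3.2.** *The class $\mathcal P_{d,\ell}$ has label length $n=d^{\ell-1}$. It is $(\varepsilon,\delta)$-verifiable with one message, with the sample complexities in (1), and in time $\mathrm{poly}(d)$ for fixed $\varepsilon,\delta$. Its learning cost is at least $d/2\ge n^{\varepsilon/14}/2$.*

*Proof.* Take $\mathcal G=\mathcal Y^{\mathcal X}$. For examples with the same input, let both $\lambda$ and $\nu$ be the $\mathrm{lcp}$ of their labels. For examples with different inputs, let $\nu=\ell$, and let $\lambda$ be the largest $r\le\ell$ such that checks $1,\dots,r-1$ pass. Let $\mathrm{Glue}$ assign to each input its first label in the sequence, or the zero label if there is none.

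Properties C3 and C4 are immediate. Property C1 holds because the condition $\lambda\ge r$ depends only on the inputs and the $r$-prefixes.

For C2, suppose that both values of $\nu$ are below $r-1$. Then $z_a=(i,y^a)$ and $w_b=(j,v^b)$, where $y^1_{\le r-1}\ne y^2_{\le r-1}$ and $v^1_{\le r-1}\ne v^2_{\le r-1}$. If $i=j$, then $y^1$ and $y^2$ both share their $r$-prefix with $v^1$, a contradiction. If $i\ne j$, sum the four instances of check $r-1$ with signs $(-1)^{a+b}$. The left sides cancel, leaving

$$0=(y^1_{\le r-1}-y^2_{\le r-1})(v^1_{\le r-1}-v^2_{\le r-1}),$$

which is impossible in $\mathbb K_{r-1}$. So Lemma 2.2 applies.

Finally, fix the labels of a hypothesis at all inputs other than $i$. For each value of the first field at $i$, the equations (3) determine the remaining fields at $i$ one after another. Each value therefore has exactly one completion in the class, and Claim 3.1 applies to a uniformly random hypothesis. ■

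### 3.2 Proper Verification for the Class of Noncommutative Quotients

In the warm-up, the accepted predictor need not belong to the class. For a proper protocol we must also control squares that involve four different inputs.

Let $\mathcal A$ be the algebra of polynomials over $\mathbb F_2$ in *noncommuting* variables $t_1,\dots,t_d$, with all monomials of degree greater than $2^{\ell-1}$ set to zero. Let $\pi_i:\mathcal A\to\mathcal A$ be the substitution $t_i\mapsto0$. These maps are commuting idempotent ring homomorphisms. For $I\subseteq[d]$, let $\pi_I$ be the composition of the $\pi_i$ with $i\in I$.

The polynomials with constant term 1 form a multiplicative group $\Gamma$, with inverses given by a finite geometric series. Define

$$\mathcal N_{d,\ell}=\{h_f:f\in\Gamma\},\qquad h_f(i)=f\cdot\pi_i(f)^{-1}.$$

The value $y=h_f(i)$ satisfies $\pi_i(y)=1$, so $y-1$ is a sum of monomials containing $t_i$. We encode $y$ as a label by listing, in field $r$, the coefficients of the monomials that contain $t_i$ and have degree in $(2^{r-2},2^{r-1}]$. The number of these monomials does not depend on $i$. Thus $\mathcal Y$ is a fixed product set, and *every* example encodes a pair $(i,y)$ with $\pi_i(y)=1$.

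**Theorem 3.3.** *The class $\mathcal N_{d,\ell}$ has label length at most $2d^{2^{\ell-1}}$. It is properly $(\varepsilon,\delta)$-verifiable with one message, with the sample complexities in (1), and in time $\mathrm{poly}(d)$ for fixed $\varepsilon,\delta$. Its learning cost is at least $d/2$.*

For $r\in[\ell]$, write $f\equiv_r f'$ if $f$ and $f'$ agree on all monomials of degree at most $2^{r-1}$. This is a ring congruence, and each $\pi_i$ preserves it. Two labels at the same input have the same $r$-prefix exactly when they are congruent in this sense.

To an example $z=(i,y)$, associate the linear operator

$$P_zf=y\,\pi_i(f).$$

It preserves $\Gamma$ and each relation $\equiv_r$. Since $\pi_i(y)=1$, we have $P_z^2=P_z$. Multiplying on the right by the unit $\pi_i(f)$ shows that, for $f\in\Gamma$,

$$s(h_f,z)\ge r\iff P_zf\equiv_r f.\tag{4}$$

For $z=(i,y)$ and $z'=(j,y')$, let $\kappa(z,z')=y\,\pi_i(y')-y'\,\pi_j(y)$. Then

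$$(P_zP_{z'}-P_{z'}P_z)f=\kappa(z,z')\,\pi_{\{i,j\}}(f).\tag{5}$$

Let $\lambda(z,z')=\nu(z,z')$ be the largest $r\in[\ell]$ with $\kappa(z,z')\equiv_r0$, or 0 if there is none. By (5), $\lambda(z,z')\ge r$ exactly when $P_z$ and $P_{z'}$ commute modulo $\equiv_r$. Finally, set

$$\mathrm{Glue}(z_1,\dots,z_t)=h_f\quad\text{for}\quad f=P_{z_1}\cdots P_{z_t}1 .$$

**Claim 3.4.** *Properties C1, C3 and C4 hold.*

*Proof.* For C1, suppose $h_f$ has score at least $r\ge1$ on both $z$ and $z'$. By (4) and (5), $\kappa(z,z')\,\pi_{\{i,j\}}(f)\equiv_r0$. The second factor is a unit, so $\lambda(z,z')\ge r$.

For C3, fix $b$ with $r_b\ge1$ and work modulo $\equiv_{r_b}$. The operator $P_{z_b}$ is idempotent and commutes with $P_{z_1},\dots,P_{z_{b-1}}$. Hence $P_{z_b}f\equiv_{r_b}f$, and (4) applies.

For C4, write $z_a=(i_a,y_a)$, so that

$$f=y_1\cdot\pi_{\{i_1\}}(y_2)\cdot\pi_{\{i_1,i_2\}}(y_3)\cdots .$$

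An example with a repeated input contributes the factor 1, and does not change the later substitutions. ■

**Claim 3.5.** *Property C2 holds.*

*Proof.* Suppose $\lambda(z_a,w_b)\ge r\ge2$ for all $a,b$, and that neither $\kappa=\kappa(z_1,z_2)$ nor $\kappa'=\kappa(w_1,w_2)$ vanishes modulo $\equiv_{r-1}$. Let $u$ and $v$ be their respective nonzero homogeneous parts of lowest degree. Each has degree at most $2^{r-2}$.

Let $I$ be the set of inputs of $z_1,z_2$, and let $J$ be the set of inputs of $w_1,w_2$. By (5), the two commutators are

$$Kf=\kappa\,\pi_I(f),\qquad K'f=\kappa'\,\pi_J(f).$$

Modulo $\equiv_r$, each $P_{z_a}$ commutes with each $P_{w_b}$. So $K$ commutes with each $P_{w_b}$, and therefore with $K'$.

Write $w_b=(j,y)$. Applying $KP_{w_b}$ and $P_{w_b}K$ to 1 gives

$$\kappa\,\pi_I(y)\equiv_r y\,\pi_j(\kappa).$$

Comparing terms of degree $\deg u$ yields $u=\pi_j(u)$. Hence $u=\pi_J(u)$, and symmetrically $v=\pi_I(v)$.

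Applying $KK'$ and $K'K$ to 1 gives $\kappa\,\pi_I(\kappa')\equiv_r\kappa'\,\pi_J(\kappa)$. Compare terms of degree $\deg u+\deg v\le2^{r-1}$ to obtain

$$uv=vu.\tag{6}$$

Now $\pi_I(\kappa)=1-1=0$. So every monomial of $u$ contains a variable indexed by $I$, and none indexed by $J$. Likewise, every monomial of $v$ contains a variable indexed by $J$, and none indexed by $I$.

Consider the leftmost variable of a monomial that is indexed by $I\cup J$. In every monomial of $uv$ its index lies outside $J$, and in every monomial of $vu$ it lies in $J$. Moreover $uv\ne0$, because words of fixed lengths can be recovered from their concatenation. This contradicts (6). ■

*Proof of Theorem 3.3.* The algebra $\mathcal A$ has dimension at most $2d^{2^{\ell-1}}$. This bounds the label length, and all the operations above take time polynomial in this dimension and the number of examples. The prover describes $h_f$ by the coefficients of $f$. Verifiability follows from Claims 3.4 and 3.5 and Lemma 2.2, with $\mathcal G=\mathcal H$.

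For the lower bound, let $f$ be uniform in $\Gamma$. The map $f\mapsto f(1+t_i)$ is a bijection of $\Gamma$. For $j\ne i$ it preserves $h_f(j)$, since

$$f(1+t_i)\big(\pi_j(f)(1+t_i)\big)^{-1}=f\,\pi_j(f)^{-1}.$$

It flips the coefficient of $t_i$ in $f$, which is the first field of $h_f(i)$. So Claim 3.1 applies. ■

**Remark 3.6.** By (2), Fact 1.1 and Claim 2.5, with high probability the smallest training loss of $\mathcal N_{d,\ell}$ on $\tilde O(\varepsilon^{-4})$ examples is within $\varepsilon$ of the optimal population loss, under every distribution. Thus the theorem also separates estimating the optimal loss from learning.

## 4 Upper Bound of $n^{O(\varepsilon)}$ on the Gap

In this section $\mathcal X$ is any finite set, and the honest prover may even know $\mathcal D$.

**Theorem 4.1.** *Let $\varepsilon\le1/200$, and let $\mathcal H$ have depth $\ell\ge1/\varepsilon$ and label length $n$. If $\mathcal H$ is $(\varepsilon,\frac13)$-verifiable by a verifier that uses $m$ samples, with any number of rounds, then*

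$$m_L(\mathcal H)\le2^{\mathrm{poly}(m,1/\varepsilon)}\cdot n^{200\varepsilon}.$$

Throughout the proof, set

$$w=\lceil6\varepsilon\ell\rceil\le7\varepsilon\ell,\qquad k=\lceil100(m^2+\varepsilon^{-2})\rceil,\qquad N=10k^2,\qquad A=2N(2/\varepsilon^2)^N .$$

### 4.1 A Verifier Excludes Cubes

For $w<r\le\ell$, the *stem* of an $r$-prefix consists of its first $r-w$ fields. An *$r$-cube* consists of inputs $x_1,\dots,x_N$ and $r$-prefixes $u_i^0,u_i^1$ such that:

- for every $i$, the stems of $u_i^0$ and $u_i^1$ differ;
- for every $b\in\{0,1\}^N$, some $h\in\mathcal H$ satisfies $h(x_i)_{\le r}=u_i^{b_i}$ for all $i$.

**Claim 4.2.** *The class $\mathcal H$ has no $r$-cube, for any $r$.*

*Proof.* Given a cube, let $\mathcal D$ choose $i\in[N]$ and $b\in\{0,1\}$ uniformly. It outputs $x_i$, labeled by $u_i^b$ followed by uniformly random fields.

Fix a predictor $g$ and an index $i$. For at least one value of $b$, the prediction misses the stem and has score at most $r-w-1$. For the other value, the expected score is at most $r+\sum_{j\ge1}2^{-j}=r+1$. Hence

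$$s_{\mathcal D}(g)\le r-w/2\le r-3\varepsilon\ell\qquad\text{for every }g.$$

Draw $S\sim\mathcal D^k$. With probability at least $0.95$ no index $i$ repeats, and then $s_S(\mathcal H)\ge r$.

Give the first $m$ examples of $S$ to $V$, and let it interact with the honest prover for $\mathcal D$. With probability at least $2/3$ it outputs a predictor $g$. The output is independent of the remaining examples, and $m/k<\varepsilon$. By Hoeffding's inequality, the probability that it outputs $g$ with $s_S(g)\ge r-\varepsilon\ell$ is at most $e^{-2k\varepsilon^2}\le0.01$. So with probability at least $0.6$, the verifier outputs $g$ with

$$L_S(g)>L_S(\mathcal H)+\varepsilon .$$

By symmetry, the same holds if $V$ receives the examples at $m$ distinct random positions of $S$. Choosing the positions independently instead changes the probability by at most $m^2/k\le0.01$. Hence, for some fixed $S$, this prover violates soundness on the empirical distribution of $S$. ■

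### 4.2 Shrinking a Menu

We use three standard inequalities. Let $Q'$ be a product distribution on $N$ coordinates, and let $U^0,U^1\sim Q'$ be independent. Their *corners* are the $2^N$ tuples $(U_1^{b_1},\dots,U_N^{b_N})$. Applying Cauchy–Schwarz once per coordinate gives, for every set $B$,

$$\mathbb P[\text{all corners lie in }B]\ge Q'(B)^{2^N}.\tag{7}$$

For any distribution $Q$, the data processing inequality gives

$$Q(B)\ln\frac1{Q'(B)}\le\mathrm{KL}(Q\|Q')+1,\qquad 1-Q'(\operatorname{supp}Q)\le\mathrm{KL}(Q\|Q').\tag{8}$$

Fix an input distribution $\mu$ and a prior on $h\in\mathcal H$, both known to the learner. An *$r$-menu of size $K$* assigns to each input a set of at most $K$ $r$-prefixes. Its *miss probability* is the probability that $h(x)_{\le r}$ is not in the set assigned to $x$. This probability is taken over $h$, a fresh $x\sim\mu$, and any samples used to build the menu.

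**Claim 4.3.** *Suppose we are given an $r$-menu of size $e^b$, where $r>w$ and $b\ge1$, and an integer $R\ge1$. From at most $RN$ samples one can build an $(r-w)$-menu whose miss probability is larger by at most $\varepsilon$, and whose size is:*

1. *at most $\exp(A(1+b/R))$ in general;*
2. *equal to 1, if $R\ge Ab$.*

*Proof.* Let $x_1,x_2,\ldots\sim\mu$ be independent. Let $Y_j=h(x_j)_{\le r}$ if this prefix is on the menu, and $Y_j=\bot$ otherwise. The entropies

$$a_t=H(Y_{t+1}\mid x_1,\dots,x_{t+1},Y_1,\dots,Y_t)$$

are non-increasing by exchangeability, and lie in $[0,2b]$. So some $t\in\{0,N,\dots,(R-1)N\}$ satisfies $a_t-a_{t+N}\le2b/R$. The learner observes $W=(x_j,Y_j)_{j\le t}$.

Let $Q_x$ be the conditional law, given $W$, of the value (a prefix or $\bot$) at input $x$. Given $W$ and the next $N$ inputs, let $Q$ be the joint law of the next $N$ values, and let $Q'=\prod_{j=1}^N Q_{x_{t+j}}$ be the product of its marginals. The inputs are independent of $h$, so the chain rule gives

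$$\mathbb E\,\mathrm{KL}(Q\|Q')=\sum_{j=0}^{N-1}(a_t-a_{t+j})\le\tau,\qquad\text{where }\tau=2Nb/R .$$

Every tuple in $\operatorname{supp}Q$ that has no $\bot$ is realized by a member of $\mathcal H$. Draw $U^0,U^1\sim Q'$ independently.

*Part 1.* Define $\theta$ by $\ln\frac1{N\theta}=(2/\varepsilon)^N(\tau+1)$. The new menu at $x$ consists of the stems with $Q_x$-probability at least $\theta$. Its size is at most $1/\theta\le\exp(A(1+b/R))$.

Call a value *light* if it is not $\bot$ and its stem is not on the new menu. Let $\alpha$ be the probability that $Y_{t+1}$ is light. It suffices to show that $\alpha\le\varepsilon$.

Let $B$ be the set of tuples in $\operatorname{supp}Q$ whose entries are all light. Given $h$ and $W$, the next $N$ values are light independently and with equal probabilities. Jensen's inequality therefore gives $\mathbb E\,Q(B)\ge\alpha^N$.

If all corners lie in $B$, then by Claim 4.2 there is a coordinate $j$ in which $U_j^0$ and $U_j^1$ are light and have the same stem. This has probability at most $N\theta$. So $Q'(B)^{2^N}\le N\theta$ by (7). Substituting into (8) and taking expectations,

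$$(\alpha/2)^N\ln\frac1{N\theta}\le\tau+1 .$$

By the choice of $\theta$, this gives $\alpha\le\varepsilon$.

*Part 2.* The new menu at $x$ consists of a most likely stem under $Q_x$. Let $\beta=\beta(W,x)$ be the total probability of the other stems. It suffices to show that $\mathbb E\beta\le\varepsilon$.

A draw from $Q_x$ is a prefix with probability at least $\beta$. Whatever its stem is, a second draw is a prefix with a different stem with probability at least $\beta$. So, by Jensen's inequality, with probability at least $(\mathbb E\beta)^{2N}$ the tuples $U^0,U^1$ have no $\bot$ and have different stems in every coordinate.

In that event, Claim 4.2 implies that some corner lies outside $\operatorname{supp}Q$. Each corner has law $Q'$, so (8) and a union bound give

$$(\mathbb E\beta)^{2N}\le2^N\tau\le\varepsilon^{2N},$$

where the last step uses $R\ge Ab$. ■

### 4.3 Proof

*Proof of Theorem 4.1.* Let $J=\lceil1/(200\varepsilon)\rceil$ and $R=\lceil2An^{1/J}\rceil$. Start from the menu of all labels, with $b_0=n$. Apply Part 1 of Claim 4.3 $J$ times, each time with fresh samples and with the posterior of $h$ as the prior. After step $j$ the menu has size at most $e^{b_j}$, where

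$$b_{j+1}=A(1+b_j/R)\le A+\frac{b_j}{2n^{1/J}} .$$

Thus $b_J\le2A+1\le3A$. One application of Part 2, with $\lceil3A^2\rceil$ in place of $R$, leaves a single prefix at each input. Extend it arbitrarily to a label.

Each of the $J+1$ steps gives up $w$ fields and adds at most $\varepsilon$ to the miss probability. The expected loss is therefore at most

$$(J+1)(w/\ell+\varepsilon)\le8\varepsilon(J+1)\le0.04+16\varepsilon\le\tfrac18 .$$

This bound also shows that $r>w$ in every step. The number of samples is at most an integer $t_0\le2^{\mathrm{poly}(m,1/\varepsilon)}n^{200\varepsilon}$, which depends on neither $\mu$ nor the prior.

The sets of hypotheses and of deterministic learners are finite. By the minimax theorem, for each $\mu$ there is a randomized learner $\mathsf A_\mu$ that uses $t_0$ samples and has expected loss at most $1/8$ for every $h\in\mathcal H$.

It remains to remove the knowledge of $\mu$. Given $8t_0-1$ labeled examples and a test input $x$, let $\mu$ be the empirical distribution of all $8t_0$ inputs. Draw $t_0$ positions independently and uniformly. If the test position is drawn, which has probability at most $1/8$, predict arbitrarily. Otherwise, run $\mathsf A_\mu$ on the drawn examples and use its prediction at $x$.

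By exchangeability, the test input has law $\mu$ given the multiset of inputs. The expected loss is therefore at most $\frac18+\frac18$. ■

## 5 Directions for Future Work

Theorems 3.2 and 4.1 determine the exponent of the gap up to a constant factor, when improper outputs are allowed. For proper verification, our exponent is only $2^{-O(1/\varepsilon)}$. Can it be raised to $\Omega(\varepsilon)$?

Theorem 4.1 depends exponentially on a power of $m$, and uses the tree structure of the loss. A verifier with polylogarithmically many samples, or a different loss, might permit a gap of $n^{\Omega(1)}$ with an exponent independent of $\varepsilon$.

Finally, it would be useful to find approximate consistency structures in prediction problems whose outputs obey known constraints. Appendix A gives an exact example of such a constraint.

## Appendix A: Symmetric Linear Maps

Here $\mathcal X=\mathcal Y=\mathbb R^d$, the loss is $\mathbb P[g(x)\ne y]$, and the class consists of the maps $x\mapsto Ax$ with $A$ symmetric. As in Remark 3.2 of GRSY, we ignore the representation of real numbers.

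**Theorem A.1.** *This class has a proper one-message proof system that is sound for every distribution, and complete for every distribution whose input marginal has a density. The verifier uses $m=O(\log(1/\delta)/\varepsilon^2)$ samples and the prover uses $M=O(m+d/\varepsilon)$ samples. Both perform $\mathrm{poly}(d,1/\varepsilon,\log(1/\delta))$ arithmetic operations. Learning requires $d$ samples, even for realizable distributions with Gaussian inputs.*

Let $\omega((x,y),(x',y'))=\langle x,y'\rangle-\langle x',y\rangle$, a nondegenerate alternating form on $\mathbb R^{2d}$. Call two examples *compatible* if $\omega$ vanishes on them. Examples on the graph of one symmetric matrix are always compatible. Write $p(A)=\mathbb P_{\mathcal D}[y=Ax]$.

**Claim A.2.** *Suppose the input marginal has a density. Almost surely, three independent examples that are pairwise compatible lie on the graph of a symmetric matrix $A$ with $p(A)>0$.*

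*Proof.* Set $E_{-1}=\varnothing$. For $j=0,\dots,2d$, let $\mathcal W_j$ consist of the $j$-dimensional subspaces $W$ with $\mathcal D(W\setminus E_{j-1})>0$, and let $E_j=E_{j-1}\cup\bigcup\mathcal W_j$.

By induction, every subspace of dimension below $j$ has zero mass outside $E_{j-1}$. So the sets $W\setminus E_{j-1}$, for $W\in\mathcal W_j$, overlap only in null sets, and there are countably many of them. Restricting $\mathcal D$ to these sets writes it as a countable sum of measures $\mathcal D_W$, where $\mathcal D_W$ gives zero mass to every proper subspace of $W$. Because the input marginal has a density, each $W$ projects onto the whole input space. In particular $\dim W\ge d$.

Suppose $\omega$ is not identically zero on $W\times W'$. For $\mathcal D_W$-almost every $z$, the functional $\omega(z,\cdot)$ is then nonzero on $W'$, so its kernel is $\mathcal D_{W'}$-null. Hence a compatible triple almost surely comes from pairwise $\omega$-orthogonal subspaces $W_1,W_2,W_3$.

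Since $\dim W_a^\perp\le d$, we have $W_b=W_a^\perp$ for all $a\ne b$. So the three subspaces coincide and have dimension $d$. This subspace is the graph of a matrix, and the matrix is symmetric because $\omega$ vanishes on its graph. ■

*Proof of Theorem A.1.* The *group* of a compatible pair in a sample consists of the pair and all examples compatible with both. If the prover's largest group has at least $\max\{d,3\}$ members, it solves for the matrix that fits this group and sends it. Otherwise it sends the zero matrix. The verifier lets $U$ be the larger of 2 and the size of its own largest group. It accepts a symmetric matrix that fits at least $U-\varepsilon m/2$ of its examples.

*Soundness.* No symmetric matrix fits more than $U$ examples. An accepted matrix is therefore empirically within $\varepsilon/2$ of every competitor, and Hoeffding's inequality applies.

*Completeness.* Two distinct matrices agree only on a null set of inputs. So countably many symmetric matrices have $p(A)>0$, and almost surely each example lies on at most one of their graphs. By Claim A.2, the groups of size at least 3 are exactly the sets of at least 3 sample points cut out by these graphs. Any $d$ of the inputs are almost surely linearly independent.

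The vector $\hat p$ of empirical frequencies of these graphs, in a sample of size at least $m$, satisfies $\mathbb E\|\hat p-p\|_2\le m^{-1/2}$. By McDiarmid's inequality, with probability at least $1-\delta$ both parties' samples satisfy $\|\hat p-p\|_\infty\le\varepsilon/8$. Assume this event, and let $p^*$ be the supremum of $p$ over symmetric matrices.

The prover's matrix $A$ satisfies $p(A)\ge p^*-\varepsilon/4$. Indeed, either it maximizes the prover's $\hat p$, or $p^*\le\max\{d,3\}/M+\varepsilon/8\le\varepsilon/4$. It therefore fits at least a $p^*-3\varepsilon/8$ fraction of the verifier's sample. Since $U/m\le\max\{2/m,\,p^*+\varepsilon/8\}$ and $2/m\le\varepsilon/2$, the verifier accepts.

*Learning.* Let $A=G+G^{\mathsf T}$, where $G$ has independent standard Gaussian entries. Given $d-1$ sample inputs, choose a unit vector $v$ orthogonal to them. By rotation invariance, $v^{\mathsf T}Av$ is a Gaussian variable independent of the restriction of $A$ to $v^\perp$, and that restriction determines the observed labels. A fresh input $x$ has $\langle v,x\rangle\ne0$ almost surely, so $\langle v,Ax\rangle$ has a continuous conditional law. Every learner therefore has expected loss 1. ■
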